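# Minimax-Optimal Q-Learning in Regularized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many simulator calls are needed to learn a discounted regularized mean-field game with $S$ states and $A$ actions. Suppose that the mean-field equilibrium operator contracts with modulus $\kappa$. For every strongly convex regularizer, $\tilde O\big(SA(1-\kappa)^{-2}\varepsilon^{-2}\big)$ calls then give the equilibrium state-measure and policy within $\varepsilon$. A matching lower bound holds for a squared-norm regularizer. The method also yields approximate equilibria when the operator is only nonexpansive. The optimal rate drops to $SA\varepsilon^{-2}+S(1-\kappa)^{-2}\varepsilon^{-2}$ in two cases: for entropy regularization with small $\varepsilon$, and for every regularizer under the explicit contraction condition of Anahtarci, Kariksiz and Saldi, from which we also remove the horizon factor.

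## 1 Introduction

This paper studies the sample complexity of learning regularized mean-field games (MFGs) with discounted rewards. In such a game, a generic agent faces a Markov decision process (MDP) that depends on the state distribution of an infinite population, and it pays a strongly convex penalty on its mixed action. At equilibrium, the policy is optimal against the distribution and leaves it invariant. Equilibrium distributions are the fixed points of the mean-field equilibrium (MFE) operator $H$, which moves the population one step under its best response.

MFGs originate in the work of Lasry and Lions [2] and of Huang, Malhamé and Caines [3]; see [4] for the discrete-time discounted model. Guo et al. [5] analyzed Q-learning under an assumed contraction property. Anahtarci, Kariksiz and Saldi [1] derived this property from regularization, with an explicit modulus $K_H$. Their main result [1, Theorem 4 and Corollary 1] uses on the order of $((1-K_H)\varepsilon)^{-8A}$ simulator calls. Apart from a representation error, it gives the state-measure within $\varepsilon$ and the policy within $O(\sqrt\varepsilon)$.

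Later work improved the exponent of $\varepsilon$, often with weaker access to the model [6, 7]. In particular, Yardim et al. [8] obtain $\tilde O(\varepsilon^{-2})$ along one trajectory of $N$ agents, under mixing assumptions and with a bias $O(N^{-1/2})$. Aydın and Başar [9] refine the contraction condition. Akbaş et al. [10] treat average rewards with entropy regularization, using the span seminorm and the same simulator as ours. Huang et al. [11] avoid contraction, at a cost that depends on the size of a model class.

Adding up the errors of successive iterations, as in [1, 10], calls for accuracy $(1-\kappa)\varepsilon$ in each of about $(1-\kappa)^{-1}$ iterations. This gives at best $(1-\kappa)^{-3}\varepsilon^{-2}$ samples. Cubic rates also appear for general stochastic fixed-point problems [12, 13]. We know of no published result that settles the joint dependence on $S$, $A$, $\kappa$ and $\varepsilon$.

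We settle it as follows.

- Corollary 1, the main result, gives the rate $SA(1-\kappa)^{-2}\varepsilon^{-2}$ for every strongly convex regularizer. It needs only contraction toward the equilibrium, and the Lipschitz constants of the model need not be small. Corollary 2 treats $\kappa=1$.
- Theorem 2 gives the smaller rate $SA\varepsilon^{-2}+S(1-\kappa)^{-2}\varepsilon^{-2}$ under a weakened form of the condition in [1]. Its constant stays bounded as the discount factor tends to one. For entropy and small $\varepsilon$, Corollary 1 reaches this rate without that condition.
- Theorem 3 shows that both rates are optimal up to logarithms.

The algorithm has two parts. The first produces nearly unbiased samples of $H(\mu)$ from a crude Q-function. It combines a linearization of the Bellman operator, as in Grill et al. [19], with randomized multilevel Monte Carlo [20, 21]. The second replaces empirical averaging by a forecaster that keeps its memory across iterations, so that the sampling error of $K$ iterations grows like $\sqrt K$ instead of $K$. This forecaster is a form of defensive forecasting [14] with threshold tests, related to probabilistic bisection [15] and to the calibration methods of [16, 17]. Chen and Daskalakis [18] use coordinatewise exponential weights, and the same sign-vector inequality, for $l_1$-contractions with exact evaluations.

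Section 2 gives the model and Section 3 studies the MFE operator. Section 4 presents the algorithm and the main result. Section 5 treats the explicit condition, Section 6 proves the lower bounds, and Section 7 concludes. Auxiliary proofs are in the Appendix.

**Notation.** $\mathcal P(\mathsf E)$ is the set of distributions on a finite set $\mathsf E$, and $\operatorname{sp}(f)=\max f-\min f$. We use the bound $|\langle f,\mu-\nu\rangle|\le\frac12\operatorname{sp}(f)\|\mu-\nu\|_1$. We also use Dobrushin's inequality: a stochastic matrix whose rows are within $l_1$-distance $2\tau$ of each other contracts both spans of functions and $l_1$-distances of distributions by the factor $\tau$. Let $\bar X$ be the mean of $n$ i.i.d. vectors in $\mathbb R^d$, each coordinate of which lies in an interval of length $B$. Hoeffding's inequality gives
$$
\Pr\big(\|\bar X-E\bar X\|_\infty>Bt\big)\le2de^{-2nt^2},\qquad E\|\bar X-E\bar X\|_\infty^2\le\frac{B^2(1+\log 2d)}{2n}.\tag{1}
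$$
The symbol $\tilde O$ hides an absolute constant and a fixed power of $\log\frac{SA}{(1-\kappa)\varepsilon\delta}$, or of the corresponding parameters of the statement. The letter $C$ denotes a quantity bounded by a fixed polynomial in the constants $L_1$, $K_1$, $1/\rho$, $1/(1-\beta)$ introduced below. It may change from line to line.

## 2 Mean-Field Games

The state space $\mathsf X$ has $S\ge2$ elements and the action space $\mathsf A$ has $A\ge2$. Given a state-measure $\mu\in\mathcal P(\mathsf X)$, an agent who plays $a$ at $x$ earns $r(x,a,\mu)$ and moves according to $p(\cdot|x,a,\mu)$. Rewards are discounted by $\beta\in(0,1)$. The following assumption of [1] is in force throughout.

**Assumption 1.** With $\Delta=1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|\mu-\mu'\|_1$,
$$
|r(x,a,\mu)-r(x',a',\mu')|\le L_1\Delta,\qquad\|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu')\|_1\le K_1\Delta .
$$

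For $u\in\mathsf U=\mathcal P(\mathsf A)$, let $P(\cdot|x,u,\mu)=\sum_ap(\cdot|x,a,\mu)u(a)$. By [1, Proposition 1],
$$
\|P(\cdot|x,u,\mu)-P(\cdot|x',u',\mu')\|_1\le K_1\big(1_{\{x\ne x'\}}+\|u-u'\|_1+\|\mu-\mu'\|_1\big).\tag{2}
$$
A policy is a map $\pi:\mathsf X\to\mathsf U$, and $\|\pi-\pi'\|=\max_x\|\pi(x)-\pi'(x)\|_1$. One step of the population is
$$
\Gamma(\pi,\mu)=\sum_xP(\cdot|x,\pi(x),\mu)\,\mu(x).
$$

### 2.1 Regularized Mean-Field Games

Let $\Omega:\mathsf U\to\mathbb R$ be continuous and $\rho$-strongly convex for $\|\cdot\|_1$. The agent pays $\Omega(u)$ whenever it uses the mixed action $u$. The *entropic case* is $\Omega(u)=\rho\sum_au(a)\log u(a)$.

Put $\Omega^*(q)=\max_{u\in\mathsf U}\{\langle q,u\rangle-\Omega(u)\}$. This function is differentiable, its gradient is the maximizer, and the gradient is $1/\rho$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ [22, Lemma 15]. In particular, $\Omega^*$ is 1-Lipschitz for $\|\cdot\|_\infty$. Adding a constant to $q$ does not change the maximizer, so
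$$
\|\nabla\Omega^*(q)-\nabla\Omega^*(q')\|_1\le\frac{\operatorname{sp}(q-q')}{2\rho}\le\frac{\|q-q'\|_\infty}{\rho},\tag{3}
$$
$$
|\Omega^*(q)-\Omega^*(q')-\langle\nabla\Omega^*(q'),q-q'\rangle|\le\frac{\|q-q'\|_\infty^2}{2\rho}.\tag{4}
$$

For $q:\mathsf X\times\mathsf A\to\mathbb R$, write $V_q(x)=\Omega^*(q(x,\cdot))$ and $f_q(x)=\nabla\Omega^*(q(x,\cdot))$. Write $r_\mu=r(\cdot,\cdot,\mu)$ and $p_\mu V(x,a)=\sum_yV(y)p(y|x,a,\mu)$. The optimal Q-function against $\mu$ is the unique solution $q_\mu$ of
$$
q=r_\mu+\beta p_\mu V_q .
$$
The optimal value is $V_\mu=V_{q_\mu}$, and the optimal policy is $\pi_\mu=f_{q_\mu}$.

**Definition 1.** A *regularized mean-field equilibrium* is a pair $(\pi_*,\mu_*)$ with $\pi_*=\pi_{\mu_*}$ and $\mu_*=\Gamma(\pi_*,\mu_*)$.

The learner knows $\beta$, $\Omega$ and the constants in the assumptions. As in [1], it has a simulator. A *call* at $(x,a,\mu)$ returns $r(x,a,\mu)$ and an independent draw from $p(\cdot|x,a,\mu)$. We count only these calls.

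## 3 Mean-Field Equilibrium Operator

The MFE operator is $H(\mu)=\Gamma(\pi_\mu,\mu)$. The main result uses the following hypothesis.

**Assumption 2.** There are $\mu_*\in\mathcal P(\mathsf X)$ and $\kappa\in[0,1)$ such that $\|H(\mu)-\mu_*\|_1\le\kappa\|\mu-\mu_*\|_1$ for all $\mu$.

Then $(\pi_*,\mu_*)$, with $\pi_*=\pi_{\mu_*}$, is the only equilibrium. Define
$$
D=\frac{L_1}{1-\beta\min\{1,K_1/2\}},\qquad\ell=\frac D\rho .
$$
Call $q$ *$B$-flat* if $\|q(x,\cdot)-q(x',\cdot)\|_\infty\le B$ for all $x,x'$. This implies $\operatorname{sp}(V_q)\le B$. The next lemma restates estimates from [1].

**Lemma 1.** Each $q_\mu$ is $D$-flat. Moreover,
$$
q_\mu-q_{\mu'}=\xi+\beta p_\mu(V_\mu-V_{\mu'})\quad\text{with}\quad\|\xi\|_\infty\le(L_1+\beta K_1D/2)\|\mu-\mu'\|_1,\tag{5}
$$
and $\|\pi_\mu-\pi_{\mu'}\|\le C\|\mu-\mu'\|_1$.

*Proof.* See Appendix 8.1. ∎

The condition imposed in [1] is $K_H=\frac{3K_1}2\big(1+\frac{\ell}{1-\beta}\big)<1$. We show that $1/(1-\beta)$ can be replaced by $1+\beta$. The argument uses the span seminorm, as [10] does for average rewards.

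**Assumption 3.** $\bar\kappa=\frac{3K_1}2\big(1+(1+\beta)\ell\big)<1$.

**Lemma 2.** If $q,q'$ are $B$-flat and $q-q'=\xi+\beta p_\mu h$, then
$$
\operatorname{sp}(V_q-V_{q'})\le2\|\xi\|_\infty+\frac{K_1}2\Big(1+\frac B\rho\Big)\operatorname{sp}(h),\qquad\|f_q-f_{q'}\|\le\frac{2\|\xi\|_\infty+\beta K_1\operatorname{sp}(h)}{2\rho}.
$$

*Proof.* See Appendix 8.1. ∎

**Proposition 1.** Let Assumption 3 hold, and put $\kappa_0=K_1(3+\ell)/2$. Then
$$
\|\pi_\mu-\pi_{\mu'}\|\le(1+\beta)\ell\,\|\mu-\mu'\|_1,\tag{6}
$$
$$
\|\Gamma(\pi,\mu)-H(\mu')\|_1\le K_1\|\pi-\pi_{\mu'}\|+\kappa_0\|\mu-\mu'\|_1 .\tag{7}
$$
Hence $H$ is a contraction, and Assumption 2 holds with $\kappa=\bar\kappa\le K_H$.

*Proof.* We have $K_1(1+\ell)<2/3$, so $L_1+\beta K_1D/2=D$. Apply Lemma 2 to (5) with $B=D$ and $h=V_\mu-V_{\mu'}$. The first inequality gives $\operatorname{sp}(h)\le3\|\xi\|_\infty$, and the second then gives (6).

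By (2) and (3), the rows $P(\cdot|x,\pi_{\mu'}(x),\mu')$ are within $K_1(1+\ell)$ of each other. To get (7), first replace the kernel in $\Gamma(\pi,\mu)$ by this one using (2), and then apply Dobrushin's inequality. Together, (6) and (7) give the modulus $\kappa_0+(1+\beta)K_1\ell=\bar\kappa-\beta K_1\ell/2$. ∎

## 4 Q-Learning Algorithm

Each iteration has two stages. The first generates random vectors whose mean is within $\eta$ of $H(\mu)$. Learning $q_\mu$ to accuracy $\eta$ would cost $SA/\eta^2$ calls per iteration. We learn it only to accuracy $\sqrt\eta$ and correct the error inside each sample.

**Algorithm 1 (sampler at $\mu$, with parameters $n,J$).** All draws use fresh randomness.

*Preparation.* Call the simulator $n$ times at each $(x,a,\mu)$, and let $\hat p$ be the empirical kernel. Solve $\bar q=r_\mu+\beta\hat pV_{\bar q}$ and put $\bar\pi=f_{\bar q}$.

*Rollout from $(x_0,a_0)$.* Draw $\tau\ge0$ with $\Pr(\tau=t)=(1-\beta)\beta^t$. Simulate $x_{t+1}\sim p(\cdot|x_t,a_t,\mu)$ and $a_{t+1}\sim\bar\pi(x_{t+1})$ for $t\le\tau$. Return
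$$
W=\frac{r_\mu(x_\tau,a_\tau)+\beta V_{\bar q}(x_{\tau+1})-\bar q(x_\tau,a_\tau)}{1-\beta}.
$$

*One sample.*

1. Draw $x\sim\mu$. Draw a level $j$, equal to $i\in\{1,\dots,J\}$ with probability $2^{-i}$ and to $0$ otherwise.
2. Make $2^j$ rollouts from $(x,a)$ for each $a$. Let $\bar W_i(a)$ be the mean of the first $2^i$, and put $u_i=\nabla\Omega^*(\bar q(x,\cdot)+\bar W_i)$.
3. Put $Z=u_0+2^j(u_j-u_{j-1})$, or $Z=u_0$ if $j=0$.
4. Draw $y_a\sim p(\cdot|x,a,\mu)$ for each $a$, and return $Y=\sum_aZ(a)\delta_{y_a}$.

*One sample in the entropic case.* Draw $x\sim\mu$ and independent $a,a'\sim\bar\pi(x)$. Make one rollout $W$ from $(x,a)$. Draw $y\sim p(\cdot|x,a,\mu)$ and $y'\sim p(\cdot|x,a',\mu)$. Return $Y=\delta_y+(W/\rho)(\delta_y-\delta_{y'})$.

The coordinates of $Y$ may be negative, but they sum to one.

**Proposition 2.** Let $\eta\in(0,1)$, and let $m$ be the mean of $Y$ given the preparation. There are $n$, $J$ and $v=\tilde O(C)$ such that, for every $\mu$,
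$$
E\|m-H(\mu)\|_1\le\eta,\qquad E\|Y\|_1^2\le v .
$$
The preparation takes $\tilde O(CSA/\eta)$ calls. A sample takes $\tilde O(CA)$ calls in expectation, and at most $C$ in the entropic case.

*Proof.* Put $e=q_\mu-\bar q$. Since $e=\beta(p_\mu-\hat p)V_\mu+\beta\hat p(V_\mu-V_{\bar q})$, we have $(1-\beta)\|e\|_\infty\le\|(\hat p-p_\mu)V_\mu\|_\infty$. Lemma 1 and (1) give
$$
\|e\|_\infty\le C,\qquad\Pr(\|e\|_\infty>Ct)\le2SA\exp(-2nt^2),\qquad E\|e\|_\infty^2\le\frac{C\log(2SA)}n.\tag{8}
$$

Condition on the preparation. A rollout takes $1/(1-\beta)$ calls in expectation, and $|W|\le(D+2\|e\|_\infty)/(1-\beta)\le C$. Let $w(x,a)$ be its mean, and put $b=r_\mu+\beta p_\mu V_{\bar q}-\bar q$. Then
$$
w=b+\beta p_\mu\langle\bar\pi,w\rangle,\qquad e=b+\beta p_\mu(V_\mu-V_{\bar q}),
$$
where the inner product is taken over actions at each state. By (4), $V_\mu-V_{\bar q}$ differs from $\langle\bar\pi,e\rangle$ by at most $\|e\|_\infty^2/(2\rho)$. Subtracting the two equations gives
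$$
\|e-w\|_\infty\le\frac{\|e\|_\infty^2}{2\rho(1-\beta)}.\tag{9}
$$

Condition also on $x$. For the analysis, define all of $u_0,\dots,u_J$ from one supply of rollouts independent of $j$. Put $u_\infty=\nabla\Omega^*((\bar q+w)(x,\cdot))$. By (1) and (3), $E\|u_i-u_\infty\|_1^2\le C2^{-i}\log(2A)$. Hence
$$
EZ=Eu_J,\qquad E\|Y\|_1^2\le E\|Z\|_1^2\le2+2\sum_{i=1}^J2^iE\|u_i-u_{i-1}\|_1^2\le CJ\log(2A).
$$
The mean of $Y$ given $x$ is $P(\cdot|x,Eu_J,\mu)$. By (3) and (9), after averaging over $x$,
$$
\|m-H(\mu)\|_1\le C\sqrt{2^{-J}\log(2A)}+C\|e\|_\infty^2 .
$$
By (8), it suffices to take $n$ of order $C\log(2SA)/\eta$ and $2^J$ of order $C\log(2A)/\eta^2$. A sample uses at most $A(J+1)$ rollouts in expectation.

In the entropic case $\|Y\|_1\le C$. The mean of $Y$ given $x$ is $\sum_a\tilde u(a)p(\cdot|x,a,\mu)$, where, suppressing $x$,
$$
\tilde u=\bar\pi\cdot\big(1+(w-\langle\bar\pi,w\rangle)/\rho\big).
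$$
Let $h=e/\rho$, and let $\nu_s\in\mathsf U$ be proportional to $\bar\pi\exp(sh)$. Then $\nu_0=\bar\pi$ and $\nu_1=\pi_\mu$. Differentiating in $s$ gives
$$
\dot\nu_s=\nu_s\,(h-\langle\nu_s,h\rangle),\qquad\ddot\nu_s=\nu_s\big((h-\langle\nu_s,h\rangle)^2-\operatorname{Var}_{\nu_s}h\big).
$$
Thus $\|\ddot\nu_s\|_1\le2\|h\|_\infty^2$. Taylor's formula and (9) yield $\|\tilde u-\pi_\mu(x)\|_1\le C\|e\|_\infty^2$, and the same choice of $n$ works. ∎

The second stage turns samples into state-measures. It issues a forecast $z_t\in\mathcal P(\mathsf X)$ before seeing each vector $Y_t$.

**Algorithm 2 (forecaster, with parameters $T,v$).** Put $\lambda=\sqrt{S\log T/(2vT)}$, and set $R_x\equiv0$ on $[0,1]$ for each $x$. For $t=1,\dots,T$:

1. Let $F_x$ be the distribution function on $[0,1]$ with density proportional to $\exp(\lambda R_x)$.
2. Choose $\theta_t\in[0,1]$ with $\sum_xF_x^{-1}(\theta_t)=1$, and forecast $z_t(x)=F_x^{-1}(\theta_t)$.
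3. Receive $Y_t$, and add $(Y_t(x)-z_t(x))\operatorname{sgn}(c-z_t(x))$ to $R_x(c)$.

The number $\theta_t$ exists because the sum in step 2 increases continuously from $0$ to $S$.

**Proposition 3.** Let $T\ge\max\{S,3\}$. Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, with $\sum_xY_t(x)=1$ and $E\|Y_t\|_1^2\le v$. Put $m_t=E[Y_t|\mathcal F_{t-1}]$. Then, for every fixed $\nu\in\mathcal P(\mathsf X)$,
$$
\frac1T\sum_{t=1}^TE\big[\|z_t-\nu\|_1-\|m_t-\nu\|_1\big]\le5\sqrt{\frac{vS\log T}T}.\tag{10}
$$

*Proof.* Put $g_t=Y_t-z_t$ and $\Phi=\sum_x\log\int_0^1\exp(\lambda R_x(c))\,dc$. Initially $\Phi=0$. In round $t$, the variable $\operatorname{sgn}(c-z_t(x))$ has mean $1-2\theta_t$ under $F_x$, for every $x$. By Hoeffding's lemma and $\sum_xg_t(x)=0$, this round increases $\Phi$ by at most
$$
\lambda(1-2\theta_t)\sum_xg_t(x)+\frac{\lambda^2}2\|g_t\|_2^2\le2\lambda^2\|Y_t\|_1^2 .
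$$

For each $x$, fix an interval $I_x\subset[0,1]$ of length $1/T$ containing $\nu(x)$. Let $s_t(x)$ be the average of $\operatorname{sgn}(c-z_t(x))$ over $c\in I_x$. Restrict the integrals to these intervals and apply Jensen's inequality. This shows that the final value of $\Phi$ is at least $-S\log T+\lambda\sum_t\langle s_t,g_t\rangle$. Since $s_t$ and $z_t$ are $\mathcal F_{t-1}$-measurable,
$$
\frac1T\sum_tE\langle s_t,m_t-z_t\rangle\le\frac{S\log T}{\lambda T}+2\lambda v=2\sqrt{\frac{2vS\log T}T}.
$$
We have $|s_t(x)|\le1$, and $s_t(x)=\operatorname{sgn}(\nu(x)-z_t(x))$ whenever $|\nu(x)-z_t(x)|>1/T$. Therefore
$$
\langle s_t,m_t-z_t\rangle\ge\|z_t-\nu\|_1-\frac{2S}T-\|m_t-\nu\|_1 .
$$
As $v\ge1$ and $S\le T$, (10) follows. ∎

The means $m_t$ in Proposition 3 are arbitrary. We may therefore keep the simulator at an old state-measure while the forecasts move, so that one preparation serves a whole batch of samples.

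**Algorithm 3 (one epoch, with input $\mu_0$ and parameters $K,M$).** Start Algorithm 2 with $T=KM$. For $k=0,\dots,K-1$, without resetting the forecaster:

1. Prepare Algorithm 1 at $\mu_k$.
2. Run $M$ rounds of Algorithm 2, using fresh samples from Algorithm 1.
3. Let $\mu_{k+1}$ be the average of the $M$ forecasts of these rounds.

Return $\frac1K\sum_{k=1}^K\mu_k$.

To raise the confidence we use the selection rule of Nemirovski and Yudin [23]. Suppose that an estimator has expected error at most $\varepsilon/12$, and take $\lceil8\log(1/\delta)\rceil$ independent copies. By the Markov and Hoeffding inequalities, with probability at least $1-\delta$ more than half of them have error at most $\varepsilon/3$. On that event some copy is within $2\varepsilon/3$ of more than half of the copies, and any such copy has error at most $\varepsilon$.

**Theorem 1.** Let Assumption 2 hold and let $\varepsilon,\delta\in(0,1)$. Repeated epochs of Algorithm 3, followed by the selection rule, give $\hat\mu$ with $\|\hat\mu-\mu_*\|_1\le\varepsilon$ with probability at least $1-\delta$. The expected number of calls is
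$$
\tilde O\Big(\frac{C\,SA}{(1-\kappa)^2\varepsilon^2}\Big)\ \text{ for every }\Omega,\qquad\tilde O\Big(\frac{C\,S(1+A\varepsilon)}{(1-\kappa)^2\varepsilon^2}\Big)\ \text{ in the entropic case}.
$$
The calls involve only $\tilde O(1/(1-\kappa))$ distinct state-measures.

*Proof.* Put $\gamma=1-\kappa$, $\eta=\gamma\varepsilon/96$ and $K=\lceil2/\gamma\rceil$. Take $n,J,v$ from Proposition 2. Choose $M$ so that the right side of (10) is at most $\eta$, with $T=KM=\tilde O(CS/\eta^2)$.

Consider one epoch, and let $d_k=E\|\mu_k-\mu_*\|_1$. Let $\mathcal F_{t-1}$ contain everything that precedes the generation of $Y_t$, including the current preparation. For a round $t$ in iteration $k$, Assumption 2 and Proposition 2 give $E\|m_t-\mu_*\|_1\le\kappa d_k+\eta$. By convexity of the norm and (10) with $\nu=\mu_*$,
$$
\frac1K\sum_{k=1}^Kd_k\le\frac1T\sum_{t=1}^TE\|z_t-\mu_*\|_1\le\frac\kappa K\sum_{k=0}^{K-1}d_k+2\eta .
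$$
The expected error of the epoch's output is therefore at most
$$
\frac1K\sum_{k=1}^Kd_k\le\frac{d_0}{\gamma K}+\frac{2\eta}\gamma\le\frac{d_0}2+\frac{\varepsilon}{48}.
$$
Run $\lceil\log_2(48/\varepsilon)\rceil$ epochs, each starting from the previous output. The initial error is at most $2$, so the final expected error is at most $\varepsilon/12$. Now apply the selection rule.

In total there are $\tilde O(1/\gamma)$ preparations, which cost $\tilde O(CSA/(\gamma^2\varepsilon))$ calls. There are $\tilde O(CS/(\gamma\varepsilon)^2)$ samples, whose cost is given by Proposition 2. ∎

Adding the policy gives our main result.

**Corollary 1.** Under Assumption 2, one can compute $(\hat\pi,\hat\mu)$ such that, with probability at least $1-\delta$,
$$
\|\hat\mu-\mu_*\|_1\le\varepsilon\qquad\text{and}\qquad\max_x\|\hat\pi(x)-\pi_*(x)\|_1\le\varepsilon .
$$
The expected number of calls is $\tilde O\big(C\,SA(1-\kappa)^{-2}\varepsilon^{-2}\big)$. In the entropic case with $\varepsilon\le\max\{1/A,(1-\kappa)^2\}$, it is
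$$
\tilde O\Big(C\Big(\frac{SA}{\varepsilon^2}+\frac S{(1-\kappa)^2\varepsilon^2}\Big)\Big).
$$

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/C$ and failure probability $\delta/2$, so that Lemma 1 gives $\|\pi_{\hat\mu}-\pi_*\|\le\varepsilon/2$. Run one preparation at $\hat\mu$ with $n=\tilde O(C/\varepsilon^2)$, and put $\hat\pi=f_{\bar q}$. By (3) and (8), $\|\hat\pi-\pi_{\hat\mu}\|\le\varepsilon/2$ with probability at least $1-\delta/2$. In the entropic case, the restriction on $\varepsilon$ makes $SA(1-\kappa)^{-2}\varepsilon^{-1}$ at most one of the two displayed terms. ∎

**Remark 1.** The policy $\hat\pi$ is an $\varepsilon$-regularized-mean-field equilibrium policy in the sense of [1, Definition 2]. Under the hypotheses of [1, Theorem 1], the passage made there to approximate Nash equilibria of large finite games therefore applies to it unchanged.

The general bound of Theorem 1 depends on $\kappa$ and $\varepsilon$ only through $(1-\kappa)\varepsilon$. This lets us reach $\kappa=1$, where equilibria need not be unique, by the recursive regularization of Allen-Zhu [24].

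**Corollary 2.** Suppose that $\|H(\mu)-H(\mu')\|_1\le\|\mu-\mu'\|_1$ for all $\mu,\mu'$. With $\tilde O(C\,SA/\varepsilon^2)$ expected calls, one can compute $(\hat\pi,\hat\mu)$ such that $\|H(\hat\mu)-\hat\mu\|_1\le\varepsilon$ and $\|\hat\pi-\pi_{\hat\mu}\|\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix 8.2. ∎

## 5 Learning Under the Explicit Contraction Condition

Under Assumption 3, the policy can be frozen while the population converges. The Q-function then needs few updates, and plain Q-iteration is enough.

**Lemma 3.** Let Assumption 3 hold, and let $\omega\in(0,1/6]$ and $\delta\in(0,1)$. For any $\mu$, $\tilde O(SA/\omega^2)$ calls give a policy $\hat\pi$ with $\|\hat\pi-\pi_\mu\|\le7\beta\ell\omega$ with probability at least $1-\delta$.

*Proof.* See Appendix 8.3. ∎

**Theorem 2.** Let Assumption 3 hold and let $\varepsilon,\delta\in(0,1)$. For every $\Omega$, one can compute $(\hat\pi,\hat\mu)$ with $\|\hat\mu-\mu_*\|_1\le\varepsilon$ and $\|\hat\pi-\pi_*\|\le3\ell\varepsilon$, with probability at least $1-\delta$, using
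$$
\tilde O\left(\frac1{\max\{\beta,1-\bar\kappa\}}\Big(\frac{SA}{\varepsilon^2}+\frac S{(1-\bar\kappa)^2\varepsilon^2}\Big)\right)
$$
calls. The hidden constant is absolute.

*Proof.* Put $\gamma=1-\bar\kappa$, $\omega=\varepsilon/504$ and $\eta=\gamma\varepsilon/72$. Start from any $\mu_0$. Given $\mu_k$, obtain $\pi_k$ from Lemma 3 at $\mu_k$, with failure probability $\eta/2$.

Run a new copy of Algorithm 2 with $v=1$ and $T=\tilde O(S/\eta^2)$, so that the right side of (10) is at most $\eta$. In round $t$, draw $x\sim z_t$, $a\sim\pi_k(x)$ and $y\sim p(\cdot|x,a,z_t)$, and supply $Y_t=\delta_y$. Then $m_t=\Gamma(\pi_k,z_t)$. Let $\mu_{k+1}$ be the average forecast.

Write $d_k=E\|\mu_k-\mu_*\|_1$ and $g=(1+\beta)K_1\ell$. Use (10) and (7) with $\nu=\mu'=\mu_*$, and then (6) and Lemma 3. This gives
$$
(1-\kappa_0)d_{k+1}\le K_1E\|\pi_k-\pi_*\|+\eta\le g\,d_k+7\beta K_1\ell\omega+2\eta .
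$$
Now
$$
1-\kappa_0=\gamma+(1+3\beta/2)K_1\ell,\qquad1-\kappa_0-g=\gamma+\beta K_1\ell/2 .
$$
So $g/(1-\kappa_0)\le1-\alpha$, where $\alpha=\max\{\gamma,\beta/5\}$, and
$$
d_k\le2(1-\alpha)^k+\frac{7\beta K_1\ell\omega+2\eta}{\gamma+\beta K_1\ell/2}\le2e^{-\alpha k}+14\omega+\frac{2\eta}\gamma .
$$
This is at most $\varepsilon/12$ after $\lceil\alpha^{-1}\log(72/\varepsilon)\rceil$ iterations. Obtain $\hat\mu$ by the selection rule, and $\hat\pi$ by Lemma 3 at $\hat\mu$, each with failure probability $\delta/2$. By (6), $\|\hat\pi-\pi_*\|\le2\ell\varepsilon+7\ell\omega\le3\ell\varepsilon$. ∎

## 6 Lower Bounds

In this section $\beta=1/2$, $\rho=1$, $S$ is a multiple of $4$, $A$ is even, and $\kappa\in[3/4,1)$. Put $\gamma=1-\kappa$ and $k=1-2\gamma\ge1/2$.

Label the actions $0,\dots,A-1$, let $u_{-0}=(u(1),\dots,u(A-1))$, and define
$$
\Omega_{\rm sq}(u)=8(\log_2A)\,\|u_{-0}\|_\theta^2,\qquad\theta=1+1/\log_2A .
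$$
The function $\frac12\|\cdot\|_\theta^2$ is $(\theta-1)$-strongly convex for $\|\cdot\|_\theta$ when $1<\theta\le2$ [22, Lemma 17]. If $h$ is a difference of two points of $\mathsf U$, then $\|h_{-0}\|_\theta\ge\frac12\|h_{-0}\|_1\ge\frac14\|h\|_1$. Thus $\Omega_{\rm sq}$ is 1-strongly convex for $\|\cdot\|_1$.

We say that a task *needs $n$ calls* on a class of games if every algorithm that succeeds with probability at least $3/4$ on each game makes at least $n$ expected calls on some game.

**Theorem 3.** There is an absolute constant $c>0$ with the following properties.

(a) Consider the games with $\Omega=\Omega_{\rm sq}$ and $L_1=K_1=1$ for which $H$ is a $\kappa$-contraction. For $\varepsilon\le c/\log A$, estimating $\mu_*$ within $\varepsilon$ needs
$$
\frac{c\,SA}{(1-\kappa)^2\varepsilon^2\log^2A}\quad\text{calls}.
$$

(b) Consider the entropic games with $L_1,K_1\le1$ and $K_H\le\kappa$. For $\varepsilon\le c$, estimating $\mu_*$ within $\varepsilon$ needs $cS(1-\kappa)^{-2}\varepsilon^{-2}$ calls, and estimating $\pi_*$ within $\varepsilon$ needs $cSA\varepsilon^{-2}$ calls.

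Part (a) matches the general bound of Corollary 1. Part (b) matches its entropic bound and Theorem 2. The rewards in the constructions are known, so a call with a mixed action, as allowed in [1], can be simulated by one of our calls. The proof uses a version of Assouad's method [25].

**Lemma 4.** Let games indexed by $\omega\in\{0,\dots,m\}^N$ differ only in their kernels $p_\omega$. Let $\omega^{j,a}$ be $\omega$ with its $j$th entry replaced by $a$. Suppose that, for all $\omega$ and all calls $z$,
$$
\sum_{j:\,\omega_j=0}\ \sum_{a=1}^m\mathrm{KL}\big(p_\omega(\cdot|z)\,\|\,p_{\omega^{j,a}}(\cdot|z)\big)\le I .
$$
Then deciding correctly whether $\omega_j=0$ for at least $7N/8$ indices $j$ needs $Nm/(16I)$ calls.

*Proof.* See Appendix 8.4. ∎

*Proof of Theorem 3.* Part (b) is proved in Appendix 8.5. For (a), we hide at most one slightly better action in each block of states and let the population amplify its effect.

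*The games.* Put $N=S/4$ and $m=A-1$. The states are triples $(j,s,b)\in\{1,\dots,N\}\times\{\pm1\}\times\{0,1\}$, and the reward is $b$. Define
$$
\mu[j]=\sum_{s,b}\mu(j,s,b),\qquad\sigma_j(\mu)=\sum_{s,b}s\,\mu(j,s,b).
$$
Let $\phi_j(\mu)$ be $N\sigma_j(\mu)$ clipped to $[-\frac12,\frac12]$. Put $t=128\gamma\varepsilon$ and $\zeta=32t\log_2A$. For small $c$ we have $4t\le\gamma$ and $\zeta\le1/4$.

From $(j,s,b)$ under action $a$, the next bit $b'$ has mean $\frac12+\zeta1_{\{a=\omega_j\ne0\}}$. Independently, $(j',s')$ has probability
$$
\frac18\,1_{\{j'=j\}}\big(1+s'1_{\{a\ne0\}}\big)+\frac1{2N}\Big(\frac34+s'k\,\phi_{j'}(\mu)\Big).
$$
Changing the state, the action or the state-measure moves this kernel in $l_1$ by at most $\frac12+2\zeta$, $\frac14+2\zeta$ or $k\|\mu-\mu'\|_1$, respectively. So Assumption 1 holds with $L_1=K_1=1$.

*The best response.* The law of $j'$ depends only on $j$. The Bellman operator therefore preserves value functions of the form $b+v_j$, and $V_\mu$ has this form. Up to a term independent of $a$, we get $q_\mu((j,s,b),a)=\frac\zeta21_{\{a=\omega_j\ne0\}}$.

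If $\omega_j=0$, the optimal mixed action is $\delta_0$. Otherwise it maximizes $\frac\zeta2u(\omega_j)-\Omega_{\rm sq}(u)$. Since $\|u_{-0}\|_\theta\ge u(\omega_j)$, the maximizer is $(1-t)\delta_0+t\delta_{\omega_j}$.

*Contraction.* Let $H^0(\mu)=\sum_xp_\omega(\cdot|x,0,\mu)\mu(x)$. Using $|y+y'|+|y-y'|=2\max\{|y|,|y'|\}$, we obtain
$$
\|H^0(\mu)-H^0(\mu')\|_1\le\sum_j\max\Big\{\tfrac14|\mu[j]-\mu'[j]|,\ k|\sigma_j(\mu)-\sigma_j(\mu')|\Big\}\le k\|\mu-\mu'\|_1 .
$$
Moreover,
$$
H(\mu)-H^0(\mu)=t\sum_{x=(j,s,b)}\mu(x)\big[p_\omega(\cdot|x,\omega_j,\mu)-p_\omega(\cdot|x,0,\mu)\big]
$$
is $4t$-Lipschitz. Thus $H$ has modulus at most $k+4t\le\kappa$.

*The equilibrium.* The equation $\mu_*=H(\mu_*)$ gives $\mu_*[j]=1/N$ and
$$
N\sigma_j(\mu_*)=\tfrac t41_{\{\omega_j\ne0\}}+k\,\phi_j(\mu_*).
$$
The unique solution is $\sigma_j(\mu_*)=(16\varepsilon/N)1_{\{\omega_j\ne0\}}$. If $\|\hat\mu-\mu_*\|_1\le\varepsilon$, then comparing $\sigma_j(\hat\mu)$ with $8\varepsilon/N$ misclassifies at most $N/8$ indices.

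For each call, at most one term of the sum in Lemma 4 is nonzero. That term equals $-\frac12\log(1-4\zeta^2)\le4\zeta^2$. The lemma gives the bound $Nm/(64\zeta^2)$, which proves (a). ∎

**Remark 2.** The regularizer changes the order of the sample complexity. For $\varepsilon\le c/A$, Theorems 1 and 3 show that learning $\mu_*$ costs $A$ times more with $\Omega_{\rm sq}$ than with entropy, up to logarithms. Yet the two classes have the same $\beta$, $\rho$, $L_1$, $K_1$ and $\kappa$.

## 7 Conclusion

For contractive regularized mean-field games, we have found the minimax dependence of the sample complexity on $S$, $A$, $\kappa$ and $\varepsilon$, up to logarithms. In the worst case the number of actions multiplies $(1-\kappa)^{-2}$. The two costs separate under the explicit contraction condition, and for entropy at small $\varepsilon$.

We have not optimized the polynomial dependence on $1/\rho$ and $1/(1-\beta)$ in Theorem 1. Our algorithms also choose the state-measure given to the simulator. Whether the same rates are attainable along one population trajectory, as in [8], is left open.

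## 8 Appendix

### 8.1 Proofs of Lemmas 1 and 2

By Assumption 1,
$$
\operatorname{sp}(V_\mu)\le\max_{x,x'}\|q_\mu(x,\cdot)-q_\mu(x',\cdot)\|_\infty\le L_1+\beta\min\{1,K_1/2\}\operatorname{sp}(V_\mu).
$$
So both the span and the maximum are at most $D$. Then (5) holds with $\xi=r_\mu-r_{\mu'}+\beta(p_\mu-p_{\mu'})V_{\mu'}$. It implies $\|q_\mu-q_{\mu'}\|_\infty\le\|\xi\|_\infty/(1-\beta)$, and (3) completes the proof of Lemma 1.

For Lemma 2, put $u(x)=\int_0^1f_{q'+s(q-q')}(x)\,ds$. Convex combinations of $q$ and $q'$ are $B$-flat, so $\|u(x)-u(x')\|_1\le B/\rho$ by (3). Also,
$$
V_q(x)-V_{q'}(x)=\langle u(x),\xi(x,\cdot)\rangle+\beta\sum_yh(y)P(y|x,u(x),\mu).
$$
The first claim follows from (2) and Dobrushin's inequality. By Assumption 1, the span of $(q-q')(x,\cdot)$ is at most $2\|\xi\|_\infty+\beta K_1\operatorname{sp}(h)$. The second claim follows from (3). ∎

### 8.2 Proof of Corollary 2

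Let $N$ be the least positive integer with $(6N+4)2^{-N}\le\varepsilon$. Put $G_0=H$. Let $\mu^0$ be a fixed point of $H$, which exists by Brouwer's theorem, and choose any $\nu_0\in\mathcal P(\mathsf X)$. For $j=1,\dots,N$, define
$$
G_j=(1-\alpha_j)G_{j-1}+\alpha_j\nu_{j-1},\qquad\alpha_j=2^{j-N-2}.
$$
This map is a $(1-\alpha_j)$-contraction. Let $\mu^j$ be its fixed point.

The map $G_j$ is a known convex combination of $H$ and $\nu_0,\dots,\nu_{j-1}$. Taking the same combination with $Y$ in place of $H$ gives a sampler for $G_j$ with the guarantees of Proposition 2. Conditionally on the earlier stages, the proof of Theorem 1 then yields $\nu_j$ with $\|\nu_j-\mu^j\|_1\le2^{1-j}$, with failure probability $\delta/(2N)$. This costs $\tilde O(C\,SA\,4^N)=\tilde O(C\,SA/\varepsilon^2)$ calls. The same error bound holds trivially for $j=0$.

Suppose that all stages succeed. Since $G_{j-1}$ is nonexpansive,
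$$
\|\mu^j-\mu^{j-1}\|_1\le(1-\alpha_j)\|\mu^j-\mu^{j-1}\|_1+\alpha_j\|\nu_{j-1}-\mu^{j-1}\|_1 .
$$
Hence $\|\mu^j-\mu^{j-1}\|_1\le2^{2-j}$, and summing gives $\|\mu^N-\nu_{j-1}\|_1\le3\cdot2^{2-j}$. In $G_N$, the weight of $\nu_{j-1}$ is at most $\alpha_j$ and the weight of $H$ is at least $1/2$. Therefore
$$
\|H(\mu^N)-\mu^N\|_1\le2\sum_{j=1}^N\alpha_j\|\mu^N-\nu_{j-1}\|_1\le6N2^{-N}.
$$
Replacing $\mu^N$ by $\hat\mu=\nu_N$ adds at most $4\cdot2^{-N}$. The policy is obtained as in Corollary 1. ∎

### 8.3 Proof of Lemma 3

Put $L=\lceil3\log(1/\omega)\rceil$ and $q_0=0$. For $l=0,\dots,L$, let $q_{l+1}=r_\mu+\beta\hat p_lV_{q_l}$. Here $\hat p_l$ is an empirical kernel built from $\lceil\log(2SA(L+1)/\delta)/(2\omega^2)\rceil$ fresh calls at each $(x,a,\mu)$. Then
$$
q_{l+1}-q_\mu=\xi_l+\beta p_\mu(V_{q_l}-V_\mu),\qquad\xi_l=\beta(\hat p_l-p_\mu)V_{q_l}.
$$
By (1), with probability at least $1-\delta$ we have $\|\xi_l\|_\infty\le\beta\omega\operatorname{sp}(V_{q_l})$ for all $l$. We work on this event.

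If $q_l$ is $2D$-flat, then $\|\xi_l\|_\infty\le2\beta D\omega$, and $q_{l+1}$ is flat with constant
$$
L_1+\beta K_1D+4\beta D\omega=D(1+\beta K_1/2+4\beta\omega)\le2D .
$$
So every $q_l$ is $2D$-flat. Put $s_l=\operatorname{sp}(V_{q_l}-V_\mu)$. Since $\frac{K_1}2(1+2\ell)\le\frac23$, Lemma 2 gives $s_{l+1}\le4D\omega+\frac23s_l$. As $s_0\le D$ and $(2/3)^L\le\omega$, we get $s_L\le13D\omega$. The second part of Lemma 2 now gives
$$
\|f_{q_{L+1}}-\pi_\mu\|\le(2+13/3)\beta\ell\omega\le7\beta\ell\omega .\qquad∎
$$

### 8.4 Proof of Lemma 4

Suppose that an algorithm succeeds on each game with at most $n$ expected calls. Let $\mathbb P_\omega$ be the law of its transcript. Draw the $\omega_j$ independently, equal to $0$ with probability $1/2$ and uniform on $\{1,\dots,m\}$ otherwise. The expected fraction of wrong decisions is at most $\frac14+\frac18$.

The error probability at index $j$ is at least $\frac12\big(1-E\,\mathrm{TV}(\mathbb P_{\omega^{j,0}},\mathbb P_{\omega^{j,a}})\big)$, where $a$ is uniform on $\{1,\dots,m\}$. Averaged over $j$, this total variation distance is thus at least $1/4$. The Pinsker and Jensen inequalities give
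$$
\frac18\le\frac1{Nm}\sum_{j,a}E\,\mathrm{KL}(\mathbb P_{\omega^{j,0}}\|\mathbb P_{\omega^{j,a}})=\frac2{Nm}E\sum_{j:\,\omega_j=0}\sum_a\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{j,a}})\le\frac{2nI}{Nm}.
$$
The last step is the chain rule: each transcript divergence is the expected sum, under $\mathbb P_\omega$, of the divergences of the individual answers. ∎

### 8.5 Proof of Theorem 3(b)

The states are pairs $(j,s)\in\{1,\dots,S/2\}\times\{\pm1\}$. We apply Lemma 4 twice with $m=1$.

*The state-measure.* Put $N=S/2$ and $\sigma_j(\mu)=\mu(j,1)-\mu(j,-1)$, and define $\phi_j$ as in Section 6. Let $r\equiv0$ and $\eta=32\gamma\varepsilon\le1/12$, and set
$$
p_\omega((j,s)|x,a,\mu)=\frac k3\,1_{\{x=(j,s)\}}+\frac1{2N}\Big[1-\frac k3+s\Big(\frac{2k}3\phi_j(\mu)+\eta\,\omega_j\Big)\Big].
$$
All entries are at least $1/(8N)$. Assumption 1 holds with $K_1=2k/3$ and any $L_1>0$. Since $k<\kappa$, we have $K_H\le\kappa$ for small $L_1$.

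Substitution shows that $\mu_*(j,s)=(1+16\varepsilon s\omega_j)/(2N)$. As in part (a), an $\varepsilon$-accurate estimate recovers $7/8$ of the bits. Changing one bit changes two entries of the kernel by $\eta/(2N)$. The chi-square divergence, and hence the relative entropy, is then at most $4\eta^2/N$. So we may take $I=4\eta^2$, and $N/(64\eta^2)$ calls are needed.

*The policy.* Write the actions as $(i,b)\in\{1,\dots,A/2\}\times\{\pm1\}$. Index the bits by the $N=SA/2$ pairs $(x,i)$, and put $\chi(x,(i,b))=b(2\omega_{x,i}-1)$. Let $\zeta=40\varepsilon\le1/20$. The reward at $(j,s)$ is $1_{\{s=1\}}$, and
$$
p_\omega((j,s)|x,a,\mu)=\frac{1+s\,\zeta\,\chi(x,a)}S .
$$
We may take $L_1=1$ and $K_1=1/10$, so that $K_H<1/2$.

At every state, $\chi(x,\cdot)$ takes each sign equally often. Hence $V_\mu$ equals the reward plus a constant, and $q_\mu(x,a)=\zeta\chi(x,a)/4$ up to a term independent of $a$. It follows that
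$$
\pi_*(x)(a)=\frac{1+\chi(x,a)\tanh(\zeta/4)}A .
$$
Guess each bit by comparing the estimated probabilities of its two actions. A wrong guess contributes at least $2\tanh(\zeta/4)/A\ge16\varepsilon/A$ to the $l_1$-error at that state. An $\varepsilon$-accurate policy therefore recovers $7/8$ of the bits. Each call depends on one bit, so we may take $I=\zeta\log\frac{1+\zeta}{1-\zeta}\le3\zeta^2$. Lemma 4 gives the bound $SA/(96\zeta^2)$. ∎
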